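\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\LARGE \bf Single qubit gates that are exact for every carrier phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pulse designed under the rotating wave approximation produces a gate whose error depends on the phase of the carrier. We show that, for an ideal two level system, this error can be made zero for all phases at once. Take any continuous pulse shape that vanishes at both ends and generates a given gate under the approximation. If the pulse lasts enough carrier periods, it is uniformly close to a $C^\infty$ pulse of the same duration that generates the gate exactly, whatever the phase. The construction uses a spectral factorization and a fixed point, and is not explicit. We also determine the shortest duration of such pulses under an amplitude bound, in the limit of a large transition frequency, and we prove that no piecewise constant pulse generates a non-diagonal gate in this way.
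\end{abstract}

\section{Introduction}

Consider a qubit with Hamiltonian $-\frac{\omega_0}{2}\sigma_3+v\sigma_1$, where the $\sigma_k$ are the Pauli matrices and $v=ue^{-i\omega_0t}+u^*e^{i\omega_0t}$ is a real field with complex envelope $u$. Set $\sigma_\pm=(\sigma_1\pm i\sigma_2)/2$ and $H(a)=a\sigma_-+a^*\sigma_+$. If a pulse is launched at time $t_0$, and $t$ is counted from $t_0$, the propagator in the interaction frame obeys
\begin{equation}\label{true}
 i\dot U_\varphi=H\big(u+u^*e^{i(2\omega_0t+\varphi)}\big)U_\varphi,\qquad U_\varphi(0)=I,
\end{equation}
with $\varphi=2\omega_0t_0$. The rotating wave approximation (RWA) replaces this family of equations by
\begin{equation}\label{rwa}
 i\dot V=H(u)V,\qquad V(0)=I .
\end{equation}
Pereira da Silva and Rouchon~\cite{PR} used the flatness of~\eqref{rwa} to steer it to any $\bar U\in SU(2)$ with a single explicit pulse. They suggested that such pulses may help to shorten the duration $T$ without violating the RWA. We ask how small the error of the RWA can be made, and at what cost in $T$.

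Call a bounded measurable $u:[0,T]\to\CC$ \emph{exact} for $\bar U$ if
\[
 U_\varphi(T)=\bar U\quad\text{for every }\varphi\in\RR .
\]
An exact pulse yields the same gate whenever it is launched. It also respects the rotation symmetry on which the planner of~\cite{PR} relies. Indeed, for $|\zeta|=1$ and $D_\zeta=\operatorname{diag}(1,\zeta)$ we have $D_\zeta H(a)D_\zeta^{-1}=H(\zeta a)$. Hence $u$ is exact if and only if, for every such $\zeta$, the pulse $\zeta u$ launched at $t_0=0$ yields $D_\zeta\bar UD_\zeta^{-1}$.

For a fixed regular pulse shape, the error of the RWA is $O(1/(\omega_0T))$ (see, e.g.,~\cite{BFGY}). It can be reduced by derivative and detuning corrections~\cite{MW} and by Magnus expansions~\cite{ZHSD}. For one prescribed phase, control without the RWA is a finite dimensional problem with well known solutions~\cite{BM,ILCM}. The dependence on the phase is a practical limitation for fast fluxonium gates. Rower et al.~\cite{Rower} avoid it by adding a second drive or by restricting the launch times to a lattice. Zwanenburg et al.~\cite{Zw} ask whether pulse shaping can remove it. They remove it in the lowest order Magnus approximation, and report having no such solution at higher orders. In control terms, \eqref{true} is a continuum of systems sharing one input. For such ensembles, Lie bracket methods give approximate controllability~\cite{LK}, while exact controllability can fail~\cite{BCR}.

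We show here that exact pulses exist for every gate when $\omega_0T$ is large enough, and that they can be chosen \emph{smooth}, by which we mean $C^\infty$ on $\RR$ with support in $[0,T]$. To our knowledge, no exact pulse of finite duration was known for any non-diagonal gate. Three ideas are borrowed. A perturbation with one-sided spectrum does not scatter, as in~\cite{HAL}. A factorization of matrix loops turns holomorphic data into unitary frames, as in the construction of harmonic maps by Dorfmeister, Pedit and Wu~\cite{DPW}. The remaining constraint is solved in the manner of Bishop's equation for analytic discs~\cite{Bishop}.

In section~\ref{holo:sec}, theorem~\ref{ref:thm} approximates a solution of~\eqref{rwa} by solutions with a holomorphic extension property. In section~\ref{plan:sec} we turn these into exact pulses and obtain the main result, theorem~\ref{main:thm}. Theorem~\ref{both:thm} adds that, above an absolute threshold on $\omega_0T$, equations~\eqref{true} and~\eqref{rwa} can be steered to any gate by the same pulse. Section~\ref{lower:sec} gives lower bounds on $T$ and excludes piecewise constant pulses for non-diagonal gates. Section~\ref{concl:sec} says what remains open. Two algebraic arguments are placed in the appendix.

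\section{Pulses with a holomorphic extension}\label{holo:sec}

Since~\eqref{rwa} has no drift, we may work, as in~\cite{PR}, with a virtual time $s$ and choose the clock at the end. Here $s\in[0,2\pi]$, a prime stands for $d/ds$, and~\eqref{rwa} reads $iV'=H(a)V$. A smooth function is called \emph{negligible} at an endpoint if it vanishes there with all its derivatives.

Put $w=e^{-is}$. Let $\cA$ be the algebra of continuous $2\pi$-periodic functions whose Fourier series contain only the powers $w^k$, $k\ge0$. These are the boundary values of the functions that are holomorphic in $|w|<1$ and continuous in $|w|\le1$. For a real periodic function $r=\sum_k r_kw^k$, set
\[
 \cS r=r_0+2\sum_{k\ge1}r_kw^k,\qquad\text{so that}\quad \re\cS r=r .
\]
The operator $\cS$ is bounded on the periodic Sobolev spaces $W^{k,2}$ and, by Privalov's theorem, on the periodic H\"older spaces $C^{k,1/2}$.

For rows $x,y\in\CC^2$, write $\langle x,y\rangle=x_1y_1^*+x_2y_2^*$, $x\wedge y=x_1y_2-x_2y_1$ and $x^\perp=(x_2^*,-x_1^*)$. If $\psi$ is the second row of $V$, the first one is $\psi^\perp$, and~\eqref{rwa} is equivalent to
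\[
 \psi(0)=(0,1),\qquad \langle\psi',\psi\rangle=0,\qquad a=i\,\psi'\wedge\psi .
\]
Thus continuous controls correspond to $C^1$ curves $\gamma=[\psi]$ on the sphere $\CC P^1$ that start at $[(0,1)]$, and $a$ vanishes exactly where $\gamma'$ does. If $f$ is any nonvanishing $C^1$ lift of $\gamma$, then
\begin{equation}\label{lift}
 \psi=\frac f\lambda,\qquad \frac{\lambda'}{\lambda}=\frac{\langle f',f\rangle}{|f|^2},\qquad a=\frac{i\,f'\wedge f}{\lambda^2}.
\end{equation}
In particular $a$ and $\psi(2\pi)$ depend continuously on $\gamma\in C^1$. Note also that the entries of $V^{-1}\sigma_+V$ are, up to sign, the products $\psi_j\psi_k$.

Fix a continuous control $\hat a\not\equiv0$ that vanishes at both ends and steers~\eqref{rwa} to $\bar U$. Its row $\hat\psi$ goes from $\xi_0=(0,1)$ to the second row $\xi_1$ of $\bar U$. We look for nearby controls for which the three functions $a\psi_j\psi_k$ belong to $\cA$, up to a common smooth phase factor. The difficulty is that $s=0$ and $s=2\pi$ are the same point $w=1$, while $\psi$ takes different values there.

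\subsection{A model for the two ends}

Let $\mu=(1-w)^{-1/2}$, with the principal branch, and
\[
 X=e^{-(3-2i)\mu},\qquad Y=e^{-(3+2i)\mu}.
\]
For $|w|\le1$, $w\ne1$, we have $|\arg\mu|\le\pi/4$, and so $|X|,|Y|\le e^{-|\mu|/\sqrt2}$. Since $\mu'=-\frac i2w\mu^3$, the functions $X$, $Y$, $\mu'X$ and $\mu'Y$ belong to $\cA$. On the circle,
$\mu=(2\sin\frac s2)^{-1/2}e^{i(s-\pi)/4}$. As $s\to0^+$, we therefore have $\log|X|\sim-|\mu|/\sqrt2$ and $\log|Y|\sim-5|\mu|/\sqrt2$. The derivatives of $\mu$ grow only like powers of $|\mu|$. Hence $X$ and $Y/X^3$ are negligible at $0$. In the same way, $Y$ and $X/Y^3$ are negligible at $2\pi$.

To a smooth periodic row $P$ we associate
\begin{equation}\label{ansatz}
 f=f^0+XYP,\qquad f^0=X\xi_0+X^3\xi_0^\perp+Y\xi_1+Y^3\xi_1^\perp .
\end{equation}
Near $0$ we have $f/X=\xi_0+X^2(\xi_0^\perp+\rho)$ with $\rho$ negligible. As $\xi_0^\perp\wedge\xi_0=1$, this gives
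\begin{equation}\label{wronsk}
 f'\wedge f=-2(3-2i)\,\mu'X^4\,(1+\text{negligible}).
\end{equation}
The same holds near $2\pi$ with $Y$, $\xi_1$ and $3+2i$. The remainder in~\eqref{wronsk} tends to zero uniformly for $P$ bounded in $C^1$.

Call $P$ \emph{regular} if $f'\wedge f\neq0$ on $(0,2\pi)$. By~\eqref{wronsk}, this is an open condition in $C^1$. For regular $P$, the curve $[f]$ extends smoothly to $[0,2\pi]$, joins $[\xi_0]$ to $[\xi_1]$, and depends continuously on $P$ in $C^1$.

Apply~\eqref{lift} to $f/X$ near $0$ and to $f/Y$ near $2\pi$. We get $\lambda=X(1+\text{negligible})$ and $\lambda=cY(1+\text{negligible})$ respectively, where $|c|=1$ because $|\lambda|=|f|$. The exponent $3$ in~\eqref{ansatz} was chosen so that
\[
 \Theta=\frac{i\,f'\wedge f}{\mu'\lambda^4}
\]
is, near each end, a constant of modulus $2\sqrt{13}$ plus a negligible function. Thus $\Theta$ is smooth and nonzero on $[0,2\pi]$, and $\log|\Theta|$ is smooth as a periodic function. We can write $\Theta=e^{i\theta_0}\exp(\cS\log|\Theta|)$ with $\theta_0$ real and smooth on $[0,2\pi]$. The control $a=\Theta\mu'\lambda^2$ is negligible at both ends.

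If moreover $P$ is a trigonometric polynomial of degree at most $m$, then $\theta=\theta_0+2ms$ satisfies
\begin{equation}\label{inA}
 ae^{-i\theta}\psi_j\psi_k=\exp(\cS\log|\Theta|)\;w^{2m}\mu'f_jf_k\in\cA .
\end{equation}
For fixed $m$, the functions $a$ and $\Theta$ depend continuously on the regular polynomial $P$, in every $C^k$ norm.

\subsection{Approximation of the given control}

We shall need one free parameter to adjust the final phase. For a curve $\gamma=[\psi]$ that is $C^1$ close to $\hat\gamma=[\hat\psi]$ and has the same endpoints, define a small real number $\kappa(\gamma)$ by $\psi(2\pi)=e^{i\kappa(\gamma)}\xi_1$.

Choose a compact interval $J\subset(0,2\pi)$ of positive length on which $\hat a\ne0$. As $\hat\gamma$ is not constant on $J$, there are a Pauli matrix $\sigma$ and a real smooth function $\beta$, supported in $J$, with $\int\beta'\langle\hat\psi\sigma,\hat\psi\rangle\,ds<0$. For $p\in[-1,1]$, set $\gamma_p=[\psi e^{ip\beta\sigma}]$. By~\eqref{lift},
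\[
 \kappa(\gamma_p)=\kappa(\gamma)-p\int_0^{2\pi}\beta'\langle\psi\sigma,\psi\rangle\,ds .
\]
Fix $\varepsilon>0$ and multiply $\beta$ by a small positive constant. Then, for $\gamma=\hat\gamma$, the controls of all the $\gamma_p$ are at distance less than $\varepsilon$ from $\hat a$, they do not vanish on $J$, and $\kappa(\gamma_{-1})<0<\kappa(\gamma_1)$. These properties persist for $\gamma$ close enough to $\hat\gamma$ in $C^1$.

We can choose such a $\gamma$ that is smooth, equals $[f^0]$ near both ends, and has $\gamma'\ne0$ on $(0,2\pi)$. Indeed, $\hat\gamma$ and $[f^0]$ have the same value and zero velocity at each end. Joining them by a cutoff, in a chart, at distance between $\delta$ and $2\delta$ from the end changes $\hat\gamma$ by $o(1)$ in $C^1$ as $\delta\to0$. Near the ends, \eqref{wronsk} gives a nonzero velocity. On the remaining part we use the density of smooth immersions among curves in a surface.

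Lift $\gamma$ on $(0,2\pi)$ to a smooth nonvanishing $f$ that equals $f^0$ near the ends; this is possible since $\CC\setminus\{0\}$ is connected. The rows
\[
 P_p=(fe^{ip\beta\sigma}-f^0)/(XY)
\]
are smooth in $(s,p)$, vanish near the ends, and are regular. Their Fourier sums converge in $C^1$, uniformly in $p$. Replacing them by their Fourier sums of a large fixed degree preserves regularity, the distance bound and the signs of $\kappa$, and makes~\eqref{inA} available. Choosing $\theta$ continuously in $p$, we obtain the following statement.

\begin{thm}\label{ref:thm}
Let $\hat a\not\equiv0$ be continuous on $[0,2\pi]$, vanish at both ends and steer~\eqref{rwa} to $\bar U$. Let $\varepsilon>0$. There are smooth complex functions $a_p$ and smooth real functions $\theta_p$ on $[0,2\pi]$, continuous in $p\in[-1,1]$ for the $C^1$ norm, such that, with $V_p$ the solution of~\eqref{rwa} for $a_p$:
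\begin{enumerate}
\item[(i)] $a_p$ is negligible at both ends and $\|a_p-\hat a\|_\infty<\varepsilon$;
\item[(ii)] $V_p(2\pi)=e^{-i\kappa(p)\sigma_3}\bar U$, with $\kappa$ continuous and $\kappa(-1)<0<\kappa(1)$;
\item[(iii)] the entries of $a_pe^{-i\theta_p}V_p^{-1}\sigma_+V_p$ belong to $\cA$.
\end{enumerate}
\end{thm}

\section{Exact motion planning}\label{plan:sec}

Fix a family given by theorem~\ref{ref:thm} and a large integer $n$. The unknowns are $p\in[-1,1]$ and a function $h$ in the closed convex set
\[
 \cC=\{h\in\cA\cap C^1(\RR):\ \|h\|_{C^1}\le1\}.
\]
We drop the index $p$. Every $O(\cdot)$ below refers to $n\to\infty$ and is uniform in $h$, $p$ and $s\in[0,2\pi]$. Set
\[
 b=a\exp(h-i\theta-ins).
\]
By (i), $a$ and $ae^{-i\theta}$ extend to smooth periodic functions. So $b$ extends to a periodic function with the regularity of $h$.

We regard matrix functions of $\zeta$, $|\zeta|=1$, as elements of the Banach algebra of series $\sum_kC_k\zeta^k$ with norm $\sum_k\|C_k\|$. The adjoint is taken pointwise. A series is \emph{twisted} if $C_k$ is diagonal for even $k$ and off-diagonal for odd $k$. Twisted series form a closed subalgebra, stable under the adjoint.

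\subsection{Half of the counter-rotating term has no effect}

Consider the auxiliary equation
\begin{equation}\label{aux}
 i\Phi'=L\Phi,\quad\Phi(0)=I,\qquad L=\zeta(a\sigma_-+b\sigma_+)+\zeta^{-1}a^*\sigma_+ .
\end{equation}
Here $L=H(\zeta a)+\zeta b\sigma_+$ is not Hermitian. The solution $\Phi$ is twisted and has determinant one. Writing $\Phi=D_\zeta V\Psi D_\zeta^{-1}$ on $[0,2\pi]$, we find
\[
 i\Psi'=\zeta^2F\Psi,\quad \Psi(0)=I,\qquad F=bV^{-1}\sigma_+V .
\]
Thus $\Psi=\sum_{k\ge0}(-i\zeta^2)^k\Psi_k$, with $\Psi_0=I$ and $\Psi_{k+1}(s)=\int_0^sF\Psi_k$.

By (iii), the entries of $F$ lie in $w\cA$. An element of $w\cA$ has zero mean, and its primitives lie in $\cA$. By induction, every $\Psi_k$ has entries in $\cA$, and $\Psi_k(2\pi)=0$ for $k\ge1$. Hence
\begin{equation}\label{close}
 \Phi(2\pi)=D_\zeta V(2\pi)D_\zeta^{-1}.
\end{equation}
This matrix is unitary. Since $\Phi(s+2\pi)=\Phi(s)\Phi(2\pi)$, the function $\Phi\Phi^*$ is periodic in $s$.

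Moreover $F$ is the product of $e^{-ins}$ and a function bounded in $C^1$, so $\Psi_1=O(1/n)$. Gronwall's lemma bounds $\Psi$ and $\Psi'$. An integration by parts then gives
\[
 \Psi-I=-i\zeta^2\Big(\Psi_1\Psi-\int_0^s\Psi_1\Psi'\Big)=O(1/n),
\]
and therefore $\Phi\Phi^*=I+O(1/n)$.

\subsection{Restoring unitarity}

Consider the real Banach space of twisted series $B=B_0+B_1\zeta^{-1}+B_2\zeta^{-2}+\cdots$ with $B_0$ real. The map $B\mapsto B^*B$ sends it to the space of Hermitian twisted series. Its derivative at $I$ is the isomorphism $C\mapsto C+C^*$, so it has a smooth local inverse. For large $n$, this inverse defines $B(s)$ with
\[
 B^*B=(\Phi\Phi^*)^{-1},\qquad B=I+O(1/n),\qquad B'=O(1).
\]
The function $B$ is periodic and $C^2$ in $s$, with $B(0)=B(2\pi)=I$. By the Neumann series, $B^{-1}$ contains no positive power of $\zeta$.

The function $\det B$ is holomorphic and close to $1$ in $|\zeta|>1$, infinity included, and has modulus one on $|\zeta|=1$. It is therefore constant, and equal to $1$ because $\det B_0>0$. Thus $B_0=e^{r\sigma_3}$ for a real periodic function $r=O(1/n)$.

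The matrix $B\Phi$ is unitary. It satisfies $i(B\Phi)'=K\,B\Phi$ with
\[
 K=iB'B^{-1}+BLB^{-1}.
\]
This formula shows that $K$ contains no power $\zeta^k$ with $k>1$. But $K$ is Hermitian, so it contains none with $k<-1$ either. It is also twisted and traceless. Hence $K=\zeta K_1+d\,\sigma_3+\zeta^{-1}K_1^*$ with $d$ real. Identifying the coefficients of $\zeta$ and $\zeta^0$ gives
\begin{equation}\label{coef}
 K_1=ae^{-2r}\sigma_-+be^{2r}\sigma_+,\qquad (d-ir')\sigma_3=[B_1B_0^{-1},K_1].
\end{equation}
We have $B_1=O(1/n)$, $B'=O(1)$, $K_1=O(1)$ and $K_1'=O(n)$. So the second identity and its derivative yield
\begin{equation}\label{est}
 r,\ r',\ d=O(1/n),\qquad r''=O(1).
\end{equation}

To remove the diagonal term, set $\chi(s)=\int_0^sd$ and $U=e^{i\chi\sigma_3}D_\zeta^{-1}B\Phi D_\zeta$. From~\eqref{coef} and the definition of $b$,
\begin{equation}\label{almost}
 iU'=H\big(\tilde a+\zeta^{-2}e^{\re h+4r}\,\tilde a^*e^{i\tau}\big)U,\qquad U(0)=I,
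\end{equation}
where
\[
 \tilde a=ae^{-2r-2i\chi},\qquad \tau=ns+\theta-\im h-4\chi .
\]
By~\eqref{close} and (ii), the final value
\[
 U(2\pi)=e^{i(\chi(2\pi)-\kappa(p))\sigma_3}\,\bar U
\]
does not depend on $\zeta$. Equation~\eqref{almost} will thus have the form~\eqref{true}, up to a change of clock, and will reach $\bar U$, provided that
\begin{equation}\label{fix}
 \re h=-4r,\qquad \kappa(p)=\chi(2\pi).
\end{equation}

\subsection{The fixed point and the clock}

Let $\Pi$ be the nearest point projection of $\RR$ on $[-1,1]$, and consider on $\cC\times[-1,1]$ the map
\[
 (h,p)\mapsto\Big(-4\cS r,\ \Pi\big(p-\kappa(p)+\chi(2\pi)\big)\Big).
\]
For fixed $n$ it is continuous, because $L\in C^1$, $\Phi\in C^2$, $B\in C^2$ and $\cS r\in W^{2,2}\subset C^1$ depend continuously on $(h,p)$. By~\eqref{est}, $g=\cS r$ is $O(1/n)$ in $W^{1,2}$ and $O(1)$ in $W^{2,2}$. The inequality
\[
 \|g'\|_\infty^2\le\tfrac1{2\pi}\|g'\|_2^2+2\|g'\|_2\|g''\|_2
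\]
then gives $\|g\|_{C^1}=O(n^{-1/2})$. So, for large $n$, the map sends $\cC\times[-1,1]$ into itself. Its image is relatively compact, since $W^{2,2}$ embeds compactly in $C^1$. Schauder's theorem provides a fixed point $(h,p)$.

As $\chi=O(1/n)$, the signs in (ii) exclude $p=\pm1$ for large $n$. Both equations~\eqref{fix} follow. The fixed point is smooth: if $h\in C^{k,1/2}$, then $\Phi$, $B$ and $r$ are $C^{k+1,1/2}$, and so is $h=-4\cS r$. Consequently $\tau$ and $\tilde a$ are smooth on $[0,2\pi]$, and $\tilde a$ is negligible at both ends.

Since $\tau'=n+O(1)>0$, we can define the physical time and the pulse by
\[
 2\omega_0t=\tau(s)-\tau(0),\qquad u(t)=\frac{2\omega_0}{\tau'(s)}\,\tilde a(s).
\]
Then~\eqref{almost} becomes~\eqref{true} with $e^{i\varphi}=\zeta^{-2}e^{i\tau(0)}$, and every $\varphi$ is obtained. So $u$ is a smooth exact pulse for $\bar U$, of duration $T'=(\pi n+O(1))/\omega_0$.

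Given $T$ with $\omega_0T$ large, take $n=\lfloor\omega_0T/\pi\rfloor-n_0$, where the constant $n_0$ ensures $T'\le T$, and extend $u$ by zero. On $[0,T']$ we have $s=2\pi t/T+O(1/n)$ and $T\,ds/dt=2\pi+O(1/n)$. Since $a_p$ is bounded in $C^1$ and vanishes at $2\pi$, it follows that
\[
 Tu(t)=2\pi a_p(2\pi t/T)+O(1/n)\quad\text{on }[0,T].
\]
Finally, given a shape $\hat u$ on $[0,1]$, use theorem~\ref{ref:thm} with $\hat a(s)=\hat u(s/2\pi)/2\pi$ and with $\varepsilon/4\pi$ in place of $\varepsilon$. The case $\hat u\equiv0$ being trivial, this proves our main result.

\begin{thm}\label{main:thm}
Let $\hat u:[0,1]\to\CC$ be continuous, vanish at $0$ and $1$, and steer~\eqref{rwa} to $\bar U$ in time $1$. For every $\varepsilon>0$ there is $\Omega=\Omega(\hat u,\varepsilon)$ with the following property. If $\omega_0T\ge\Omega$, there is $u\in C^\infty(\RR,\CC)$, supported in $[0,T]$, such that
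\[
 \sup_{0\le t\le T}|Tu(t)-\hat u(t/T)|\le\varepsilon
\]
and such that the solution of~\eqref{true} satisfies $U_\varphi(T)=\bar U$ for every $\varphi\in\RR$.
\end{thm}

\subsection{Pulses for which the approximation makes no error}

The pulse of theorem~\ref{main:thm} steers~\eqref{rwa} only close to $\bar U$. We now remove this discrepancy. Rescale time so that $\omega_0=1$. To a smooth exact pulse attach the pair $(E,R)\in SU(2)^2$ of the final values of~\eqref{true} and~\eqref{rwa}. Three operations preserve exactness:
\begin{itemize}
\item concatenation, which multiplies the pairs;
\item multiplication of $u$ by $\zeta$, which conjugates $E$ and $R$ by $D_\zeta$;
\item the reversal $u(t)\mapsto u^*(T-t)$, which transposes $E$ and $R$.
\end{itemize}
For the last one, the Hamiltonian of the reversed pulse at time $t$ and phase $\varphi$ is the transpose of that of $u$ at time $T-t$ and phase $-\varphi-2T$.

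Apply theorem~\ref{main:thm} to a real shape with integral $\pi/8$, with $\varepsilon$ small and with a duration so long that $|u|\le1$. Follow this pulse by its reversal. We obtain a pulse with $E=e^{-i\pi\sigma_1/4}$ and with $R$ symmetric and close to $E$. By part A of the appendix, there is an integer $N$ such that every pair $(\bar U,\bar U)$ is a product of $N$ pairs $(D_\zeta ED_\zeta^{-1},D_\zeta RD_\zeta^{-1})$. Padding with zero gives the next result.

\begin{thm}\label{both:thm}
There is an absolute constant $\Omega_*$ such that, if $\omega_0T\ge\Omega_*$, every $\bar U\in SU(2)$ admits a smooth pulse with $|u|\le\omega_0$ and
\[
 U_\varphi(T)=V(T)=\bar U\quad\text{for every }\varphi\in\RR.
\]
It consists of a fixed number of copies of one waveform, and only their phases depend on $\bar U$.
\end{thm}

\section{Lower bounds}\label{lower:sec}

Let $u$ be exact for $\bar U$. In the laboratory frame, the propagator $Q$ of the pulse $\zeta u$ solves
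\begin{equation}\label{lab}
 i\dot Q=\Big(-\frac{\omega_0}2\sigma_3+\big(\zeta ue^{-i\omega_0t}+\zeta^{-1}u^*e^{i\omega_0t}\big)\sigma_1\Big)Q,\qquad Q(0)=I,
\end{equation}
and $Q(T)=e^{i\omega_0T\sigma_3/2}D_\zeta\bar UD_\zeta^{-1}$. In particular,
\begin{equation}\label{linear}
 Q_{21}(T)=\zeta\,e^{-i\omega_0T/2}\,\bar U_{21}.
\end{equation}

The flat output of~\cite{PR} can be represented by $y=Q^*\sigma_1Q$, a point of the unit sphere of traceless Hermitian matrices. We use it in the coset argument of~\cite{KBG}. From~\eqref{lab}, $\dot y=\omega_0Q^*\sigma_2Q$, so $y$ moves at speed $\omega_0$ whatever the field. The cosine of the angle between $y(0)$ and $y(T)$ is $\re(Q_{11}(T)^2-Q_{21}(T)^2)$. By~\eqref{linear} we can choose $\zeta$ so that $Q_{21}(T)$ is real, and this cosine is then at most $1-2|\bar U_{21}|^2$. Hence $\omega_0T\ge2\arcsin|\bar U_{21}|$.

Now impose $|u|\le M$. Let $T_{\min}(\bar U,M,\omega_0)$ be the infimum of the durations of exact pulses under this bound. Let $\ell(\bar U)$ be the least value of $\int|u|\,dt$ over the controls that steer~\eqref{rwa} to $\bar U$. This sub-Riemannian distance is attained by a smooth curve and is computed in~\cite{BR}. If $T>\ell(\bar U)/M$, a reparameterization of that curve gives a continuous control on $[0,T]$ that vanishes at both ends and has modulus less than $M$. By theorem~\ref{main:thm}, $T_{\min}\le T$ for large $\omega_0$, with a smooth pulse.

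Conversely, suppose that $u_k$ is exact for $\bar U$ on $[0,T]$ at the frequency $\omega_k\to\infty$, with $|u_k|\le M$. Along a subsequence, $u_k\rightharpoonup a$ and $u_ke^{-2i\omega_kt}\rightharpoonup b$ weakly in $L^2$. The limit $b$ need not vanish, as $u_k$ may oscillate. By the Riemann--Lebesgue lemma,
\[
 0\le\|u_k-a-be^{2i\omega_kt}\|_2^2=\|u_k\|_2^2-\|a\|_2^2-\|b\|_2^2+o(1),
\]
so $\|a\|_2^2+\|b\|_2^2\le M^2T$. The solutions of~\eqref{true} are uniformly Lipschitz. By Ascoli's theorem we can pass to the limit in the integral form of~\eqref{true}, for $\varphi=0$ and $\varphi=\pi$. Thus both controls $a\pm b^*$ steer~\eqref{rwa} to $\bar U$. The Cauchy--Schwarz inequality gives
\[
 2\ell(\bar U)^2\le T\big(\|a+b^*\|_2^2+\|a-b^*\|_2^2\big)\le2M^2T^2 .
\]
We collect these bounds.

\begin{thm}\label{time:thm}
Every exact pulse for $\bar U$ satisfies $\omega_0T\ge2\arcsin|\bar U_{21}|$. For fixed $\bar U$ and $M>0$,
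\[
 \lim_{\omega_0\to\infty}T_{\min}(\bar U,M,\omega_0)=\ell(\bar U)/M,
\]
and the limit is the same if only smooth pulses are allowed.
\end{thm}

With theorem~\ref{both:thm}, the first bound shows that the time needed to generate all gates exactly, with free amplitude, lies between $\pi/\omega_0$ and $\Omega_*/\omega_0$. The limit $\ell(\bar U)/M$ is the minimal time for~\eqref{rwa}. Exactness therefore costs no time to leading order in $M/\omega_0$.

It does constrain the shape of the pulse. Identity~\eqref{linear} extends to all complex $\zeta\ne0$, and its right side is linear in $\zeta$. Part B of the appendix shows that this is impossible for a piecewise constant envelope unless $\bar U_{21}=0$. This covers rectangular Euler angle sequences and composite pulses of any length.

\begin{thm}\label{step:thm}
If $\bar U$ is not diagonal, no piecewise constant pulse with finitely many pieces is exact for $\bar U$, for any $\omega_0>0$ and $T>0$.
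\end{thm}

\section{Concluding remarks}\label{concl:sec}

The results concern an ideal two level system with known $\omega_0$. Unlike the pulses of~\cite{PR}, ours depend on $\omega_0T$ and are not given in closed form, and we have not estimated $\Omega$ or $\Omega_*$. We make no claim on bandwidth. In fact, by~\eqref{ansatz}, the phase of $u$ winds infinitely many times near each end, where the amplitude vanishes to infinite order.

In~\cite{PR} the control can be taken either $C^\infty$ or analytic. We do not know whether a pulse that is analytic on the closed interval $[0,T]$ can be exact for a non-diagonal gate.

\begin{thebibliography}{99}
\bibitem{PR} P.~S. Pereira da Silva and P.~Rouchon, ``Flatness-based control of a single qubit gate,'' \emph{IEEE Trans. Automat. Control}, vol.~53, pp.~775--779, 2008; arXiv:math/0701056.
\bibitem{BFGY} D.~Burgarth, P.~Facchi, G.~Gramegna and K.~Yuasa, ``One bound to rule them all: from adiabatic to Zeno,'' \emph{Quantum}, vol.~6, 737, 2022.
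\bibitem{MW} F.~Motzoi and F.~K. Wilhelm, ``Improving frequency selection of driven pulses using derivative-based transition suppression,'' arXiv:1310.8363, 2013.
\bibitem{ZHSD} D.~Zeuch, F.~Hassler, J.~J. Slim and D.~P. DiVincenzo, ``Exact rotating wave approximation,'' \emph{Ann. Physics}, vol.~423, 168327, 2020.
\bibitem{BM} U.~Boscain and P.~Mason, ``Time minimal trajectories for a spin 1/2 particle in a magnetic field,'' \emph{J. Math. Phys.}, vol.~47, 062101, 2006.
\bibitem{ILCM} S.~Ib\'a\~nez, Y.-C. Li, X.~Chen and J.~G. Muga, ``Pulse design without rotating wave approximation,'' arXiv:1507.00628, 2015.
\bibitem{Rower} D.~A. Rower et al., ``Suppressing counter-rotating errors for fast single-qubit gates with fluxonium,'' arXiv:2406.08295, 2024.
\bibitem{Zw} M.~F.~S. Zwanenburg et al., ``Single-qubit gates beyond the rotating-wave approximation for strongly anharmonic low-frequency qubits,'' arXiv:2503.08238, 2025.
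\bibitem{LK} J.-S. Li and N.~Khaneja, ``Ensemble control of Bloch equations,'' \emph{IEEE Trans. Automat. Control}, vol.~54, pp.~528--536, 2009.
\bibitem{BCR} K.~Beauchard, J.-M. Coron and P.~Rouchon, ``Controllability issues for continuous-spectrum systems and ensemble controllability of Bloch equations,'' \emph{Comm. Math. Phys.}, vol.~296, pp.~525--557, 2010.
\bibitem{HAL} S.~A.~R. Horsley, M.~Artoni and G.~C. La Rocca, ``Spatial Kramers--Kronig relations and the reflection of waves,'' \emph{Nature Photonics}, vol.~9, pp.~436--439, 2015.
\bibitem{DPW} J.~Dorfmeister, F.~Pedit and H.~Wu, ``Weierstrass type representation of harmonic maps into symmetric spaces,'' \emph{Comm. Anal. Geom.}, vol.~6, pp.~633--668, 1998.
\bibitem{Bishop} E.~Bishop, ``Differentiable manifolds in complex Euclidean space,'' \emph{Duke Math. J.}, vol.~32, pp.~1--21, 1965.
\bibitem{KBG} N.~Khaneja, R.~Brockett and S.~J. Glaser, ``Time optimal control in spin systems,'' \emph{Phys. Rev. A}, vol.~63, 032308, 2001.
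\bibitem{BR} U.~Boscain and F.~Rossi, ``Invariant Carnot--Carath\'eodory metrics on $S^3$, $SO(3)$, $SL(2)$, and lens spaces,'' \emph{SIAM J. Control Optim.}, vol.~47, pp.~1851--1878, 2008.
\bibitem{Wasow} W.~Wasow, \emph{Asymptotic Expansions for Ordinary Differential Equations}. Interscience, 1965.
\bibitem{PS} M.~van der Put and M.~F. Singer, \emph{Galois Theory of Linear Differential Equations}. Springer, 2003.
\end{thebibliography}

\appendix

\noindent\emph{A -- Products of conjugates}

Let $g=(E,R)$, with $E=e^{-i\pi\sigma_1/4}$ and $R$ symmetric and close to $E$. Put $Z=(i\sigma_3,i\sigma_3)$ and $c(\eta)=e^{\eta Z}ge^{-\eta Z}$. The $c(\eta)$ are exactly the conjugates of $g$ by the pairs $(D_\zeta,D_\zeta)$. Let $G$ be the closed subgroup of $SU(2)^2$ generated by $g$ and $e^{\RR Z}$, and let $\mathfrak g$ be its Lie algebra.

Since $\mathfrak g$ contains $Z$ and $\Ad_gZ$, it projects onto both factors $su(2)$. These are simple, so $\mathfrak g$ is either $su(2)^2$ or the graph of an automorphism $\Ad_k$, $k\in SU(2)$. In the second case, $Z\in\mathfrak g$ forces $k$ to be diagonal, and $\Ad_g\mathfrak g=\mathfrak g$ forces $R=\pm kEk^{-1}$. The only symmetric matrices of this form are $\pm E$ and $\pm E^{-1}$. So $R=E$, and $G=\{(U,U):U\in SU(2)\}$. In both cases $G$ is compact and connected, it contains every pair $(\bar U,\bar U)$, and $Z-\Ad_gZ$ lies in no proper ideal of $\mathfrak g$.

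For a finite sequence $\eta=(\eta_1,\dots,\eta_m)$, set $\Gamma(\eta)=c(\eta_1)\cdots c(\eta_m)$. Let $\mathfrak t(\eta)\subset\mathfrak g$ be the image of $d\Gamma\,\Gamma^{-1}$ at $\eta$. For two concatenated sequences,
\[
 \mathfrak t(\eta,\tilde\eta)=\mathfrak t(\eta)+\Ad_{\Gamma(\eta)}\mathfrak t(\tilde\eta).
\]
The sum of all the spaces $\mathfrak t(\tilde\eta)$ is thus invariant under $\Ad_g$. It is invariant under $\Ad_{e^{\RR Z}}$, by a common shift of the $\eta_j$, and it contains $c'(0)c(0)^{-1}=Z-\Ad_gZ$. So it equals $\mathfrak g$.

Choose $\eta$ with $\mathfrak t(\eta)$ of maximal dimension. The displayed formula gives $\Ad_{\Gamma(\eta)}\mathfrak t(\tilde\eta)\subset\mathfrak t(\eta)$ for all $\tilde\eta$, whence $\mathfrak t(\eta)=\mathfrak g$. The products of $m$ factors therefore contain a ball, of some radius $\delta>0$, for a bi-invariant Riemannian metric on $G$. The products of $lm$ factors contain a ball of radius $l\delta$, which is all of $G$ for large $l$.

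\medskip
\noindent\emph{B -- Proof of theorem~\ref{step:thm}}

Suppose that $u$ is piecewise constant and exact. On a piece where $u=0$, the propagator of~\eqref{lab} does not depend on $\zeta$. On a piece $[t_1,t_2]$ where $u=c\ne0$, the Hamiltonian is $A(\zeta e^{-i\omega_0t})$, with
\[
 A(x)=-\tfrac{\omega_0}2\sigma_3+(cx+c^*x^{-1})\sigma_1 .
\]
The propagator $W(\zeta)$ of this piece is holomorphic for $\zeta\ne0$. Shifting $t_1$ and $t_2$ by $\delta$ amounts to multiplying $\zeta$ by $e^{-i\omega_0\delta}$. Differentiating at $\delta=0$ gives
\[
 \omega_0\zeta\,\partial_\zeta W=A(\zeta e^{-i\omega_0t_2})\,W-W\,A(\zeta e^{-i\omega_0t_1}).
\]
Hence, near $\zeta=1$, $W=N_2CN_1^{-1}$, where $C$ is constant and $N_j$ is a fundamental matrix, of determinant one, of
\begin{equation}\label{zeta}
 \partial_\zeta N_j=\Big(\nu_j\sigma_1-\frac{\sigma_3}{2\zeta}+\frac{\nu_j^*\sigma_1}{\zeta^2}\Big)N_j,\qquad \nu_j=\frac{ce^{-i\omega_0t_j}}{\omega_0}\ne0 .
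\end{equation}
So $Q_{21}(T)$ is a polynomial, with constant coefficients, in the entries of the finitely many matrices $N_j$ attached to all the pieces.

The leading coefficient $\nu_j\sigma_1$ of~\eqref{zeta} has distinct eigenvalues, and $\sigma_3$ has zero diagonal in its eigenbasis. The formal exponents at infinity therefore vanish, and~\eqref{zeta} has a formal fundamental matrix
\[
 \hat N_j=\Big(I+\sum_{k\ge1}C_{j,k}\zeta^{-k}\Big)e^{\nu_j\zeta\sigma_1}
\]
(see~\cite[Ch.~IV]{Wasow}). Its entries lie in the ring $\mathcal R=\bigoplus_{\nu\in\CC}\CC[[\zeta^{-1}]]\,e^{\nu\zeta}$ of finite formal sums. This ring is a domain, and its fraction field has $\CC$ as field of constants~\cite[Ch.~3]{PS}.

We now use the uniqueness of Picard--Vessiot extensions~\cite[Ch.~1]{PS}: two differential fields with constants $\CC$, each generated over $\CC(\zeta)$ by a fundamental matrix of the same linear system, are differentially isomorphic over $\CC(\zeta)$. Apply it to the direct sum of all the systems~\eqref{zeta}, with the germs $N_j$ on one side and the $\hat N_j$ on the other.

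The isomorphism sends each $N_j$ to $\hat N_j$ times a constant matrix, so it sends $Q_{21}(T)$ into $\mathcal R$. By~\eqref{linear}, $Q_{21}(T)=\zeta e^{-i\omega_0T/2}\bar U_{21}$ belongs to $\CC(\zeta)$ and is fixed by the isomorphism. Since $\zeta\notin\mathcal R$, we conclude that $\bar U_{21}=0$, that is, $\bar U$ is diagonal.

\end{document}
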